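# Generative Learning With Density Differences: An Integral Test for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Euler particle transport moves a reference distribution toward a target along a Wasserstein gradient flow. One of its two energies is the squared Lebesgue norm of the density difference. We study the exact flow of this energy on $\mathbb R^m$, $m\ge3$, for bounded references and targets with two bounded derivatives. Suppose the target is comparable to a positive decreasing radial function $g$, with $r^{m-1}g(r)$ eventually decreasing. We prove that the flow converges in total variation from every reference if and only if
$$\int_1^\infty \big(r^m g(r)\big)^{1-2/m}\,\frac{dr}{r}=\infty .$$
If the integral is finite, mass escapes to infinity for an open dense set of references. When mass escapes and second moments are finite, the Wasserstein error grows like $t^{1/(m+2)}$, and we compute the constant. This occurs for a standard Gaussian target and each of its nontrivial translates. Two examples show that the pointwise bound cannot in general be replaced by a finite second moment, and that the monotonicity of $r^{m-1}g(r)$ cannot be dropped.

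## 1 Introduction

Many generative methods produce samples by moving particles so that a discrepancy from the data distribution decreases. Errors from estimation and time stepping are then measured against an ideal flow with exact velocities. Such an analysis is useful only if the ideal flow reaches the target.

Gao et al. (2020) develop this program under the name Euler particle transport (EPT). They use two kinds of energy: $f$-divergences, whose velocities depend on a density ratio, and the Lebesgue norm, whose velocity depends on a density difference. Their Proposition 3.1 gives exponential convergence in Wasserstein distance when the energy is strongly geodesically convex. They leave open which targets can be reached without that assumption, and their experiments with the Lebesgue norm are two-dimensional.

We answer this question for the Lebesgue norm in dimensions $m\ge3$, for smooth targets comparable to a regular decreasing radial profile. The target itself may be asymmetric and may have infinitely many modes. Convergence from all bounded references is decided by one integral of the profile (Corollary 4.1). For example, a positive smooth target of order
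$$|x|^{-m}(\log|x|)^{-\beta},\qquad \beta>1,$$
at infinity is reached from every bounded reference exactly when $\beta\le m/(m-2)$.

The main part of the result is the positive one. Outside a bounded absorbing hole, porous medium diffusion is known to carry mass to infinity when $m\ge3$ (Brändle et al., 2007). We show that an integrable tail can recover all of this mass, and we find how heavy it must be. Below the threshold we give a quantitative lower bound on the limiting error. Under finite second moments we also determine the leading term of the Wasserstein error whenever mass is lost.

## 2 Transport by density differences

Throughout, $m\ge3$. A *target* is a probability density $p\in C^2(\mathbb R^m)$ for which $p,\nabla p,\nabla^2p$ are bounded. A *reference* is a bounded probability density $q_0$. We write $\nu$ and $\mu_t$ for the measures with densities $p$ and $q_t$.

**Velocity field.** The energy $\mathcal L[\mu]=\int|q-p|^2$ has velocity $-2\nabla(q_t-p)$ (Gao et al., 2020, Lemma 3.1). Its continuity equation is
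$$\partial_tq=2\nabla\cdot\big(q\nabla(q-p)\big)=\Delta q^2-2\nabla\cdot(q\nabla p).\tag{2.1}$$

**Lost mass.** Set
$$u_t=q_t-p,\qquad w_t=(u_t)_+,\qquad M(t)=\int w_t,\qquad \ell(q_0)=\lim_{t\to\infty}M(t).$$
For a reference, $M(t)$ is the total variation distance between $\mu_t$ and $\nu$. Lemma 3.1 shows that the limit exists and that $w_t\to0$ uniformly. Since $q_t=\min(p,q_t)+w_t$, the number $\ell(q_0)$ is the mass that escapes to infinity. If it is positive, even weak convergence fails. We call $p$ *globally attracting* if $\ell(q_0)=0$ for every reference.

**Origin of the test.** The following heuristic is not used in the proofs. The excess $w_t$ spreads to radius $\rho=t^{1/(m+2)}$ and has height about $\rho^{-m}$. It should be absorbed by the ball $B_R$ on which $p$ exceeds this height. While $\rho$ doubles, such a ball captures a fraction of order
$$(R/\rho)^{m-2}=\big(R^mp(R)\big)^{1-2/m}.$$
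Everything should be captured exactly when these fractions have infinite sum. This presumes that the tail can conduct the captured mass inward. Section 6.3 shows that irregular tails may fail to do so.

**Error analysis.** For targets with a finite test integral and a finite second moment, we obtain references for which
$$\mathcal W_2(\mu_t,\nu)\asymp t^{1/(m+2)}.\tag{2.2}$$
For these targets, the convexity assumption behind the exponential bound of Gao et al. (2020) therefore fails, and no bounded function can replace that bound. Precise statements follow, and all proofs are in the appendix.

## 3 The gradient flow associated with the Lebesgue norm

We write $B_r$ for the ball of radius $r$ about the origin, $\omega_m=|B_1|$, and $\theta=1-2/m$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $m$.

A *solution* of (2.1) is a nonnegative distributional solution $q\in C([0,\infty);L^1)$ that is bounded and has $q^2\in L^2(0,T;H^1)$ on each finite time interval. We use the following standard facts about the porous medium equation with drift. See Bertsch and Hilhorst (1986) and Carrillo (1999), and, for the whole space, Karlsen and Risebro (2003) and Kim et al. (2019).

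**Proposition 3.1 (known).** *Every nonnegative $q_0\in L^1\cap L^\infty$ gives a unique solution. Mass is conserved, and any two solutions satisfy $\int(q_t-\tilde q_t)_+\le\int(q_0-\tilde q_0)_+$.*

For references with finite second moment, this solution is the Wasserstein gradient flow of $\mathcal L$ (Ambrosio et al., 2008, Section 11.2). We also use data of mass less than one for comparison.

**Lemma 3.1.** *The quantities $M(t)$ and $\|w_t\|_\infty$ are nonincreasing, and*
$$\|w_t\|_\infty\le C\,M(0)^{2/(m+2)}\,t^{-m/(m+2)}.\tag{3.1}$$

Thus $\ell$ is well defined. By Proposition 3.1 it is nondecreasing in $q_0$ and $1$-Lipschitz in $L^1$. It also controls the Wasserstein error.

**Theorem 3.1.** *If the target and the reference have finite second moments and $\ell=\ell(q_0)$, then*
$$\lim_{t\to\infty}\frac{\mathcal W_2^2(\mu_t,\nu)}{t^{2/(m+2)}}=\frac{m\,\ell}{m+4}\left(\frac{2(m+2)^2\,\ell}{\omega_m}\right)^{2/(m+2)}.$$

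## 4 An integral test for the target

Let $g:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing. Define
$$\mathcal J(g)=\int_1^\infty\big(r^mg(r)\big)^\theta\,\frac{dr}r,\qquad J_g(\lambda)=\int_0^\infty\big(r^m\min\{g(r),\lambda\}\big)^\theta\,\frac{dr}r .$$
If $\mathcal J(g)<\infty$, dominated convergence gives $J_g(\lambda)\to0$ as $\lambda\to0$.

### 4.1 A lower bound on the limiting error

**Theorem 4.1.** *Let the target satisfy $p(x)\le g(|x|)$, with $\mathcal J(g)<\infty$.*

*(i) Let $q_0\ge0$ be bounded and have mass at most one. If $M=\int w_0$ and $\lambda\ge\|w_0\|_\infty$, then*
$$\ell(q_0)\ge M-C\,M^{2/m}J_g(\lambda).\tag{4.1}$$

*(ii) The references with $\ell(q_0)>0$ form an open dense set of references in the $L^1$ topology. Moreover, $\ell(q_0)\to1$ as $\|q_0\|_\infty\to0$.*

### 4.2 Convergence from every reference

**Theorem 4.2.** *Suppose that $g>0$, that $r^{m-1}g(r)$ is nonincreasing for large $r$, and that for some $c_0>0$ the target satisfies*
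$$c_0\,g(|x|)\le p(x)\le g(|x|)\qquad\text{for all }x.\tag{4.2}$$
*If $\mathcal J(g)=\infty$, then $p$ is globally attracting.*

**Corollary 4.1.** *Suppose that $g>0$, that $r^{m-1}g(r)$ is eventually nonincreasing, and that (4.2) holds. Then $p$ is globally attracting if and only if $\mathcal J(g)=\infty$. Otherwise the references that converge to $p$ form a closed nowhere dense set.*

**Remark 4.1.** For $X\sim\nu$, the function $r^{m-1}g(r)$ is comparable to the density of $|X|$. The corollary assumes neither symmetry nor monotonicity of $p$, and no decay rate for $\nabla p$.

**Remark 4.2.** The proof of Theorem 4.2 examines the ball $B_R$ of Section 2 during one time window. If the excess vanishes on most of the ball, a harmonic test function forces $M$ to decrease. Otherwise $u_t$ must cross a band of negative levels inside the ball, and this dissipates a second functional. The two total decreases are finite, although the band changes from one window to the next.

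## 5 Related work

The closest earlier work is that of Brändle et al. (2007) on the porous medium equation outside bounded holes with zero boundary values. For $m\ge3$ they obtain a Barenblatt profile at large times, and a conserved harmonic moment determines its mass. Our harmonic test functions come from that idea. In (2.1) no boundary is prescribed: the absorbing region is produced by the solution, grows with time, and can saturate. The test $\mathcal J(g)=\infty$ has the same form as the test of Dvoretzky and Erdős (1951) for the rate of escape of a random walk.

For confining potentials, convergence of porous medium flows is studied by Carrillo et al. (2001) and Kim and Lei (2010), among others. Our potential $-2p$ is bounded and tends to zero at infinity, so it does not confine. Theorem 3.1 adapts to this setting the use of sharp Gagliardo–Nirenberg inequalities and second moments in porous medium asymptotics (Del Pino and Dolbeault, 2002; Toscani, 2005).

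The Lebesgue norm is formally the maximum mean discrepancy (Arbel et al., 2019) with a Dirac kernel. Chizat et al. (2026) prove quantitative convergence for $\dot H^{-s}$ discrepancies on the torus, globally for $s=1$ and locally for $s>1$. Lin and Rigollet (2026) treat uniform targets on closed manifolds, and Rosenzweig et al. (2026) study energy kernels. These settings do not include (2.1) on $\mathbb R^m$. Xu and Li (2025) show that forward Euler steps can fail for the KL flow. The obstruction studied here is present before any discretization.

## 6 Examples

### 6.1 Gaussian distributions

**Proposition 6.1.** *Let $\nu=N(0,I)$ and $\mu_0=N(a,\sigma^2I)$ with $\sigma\ge1$. If $\mu_0\ne\nu$, then $\ell(q_0)>0$, and hence (2.2) holds.*

An arbitrarily small error in the mean thus leads to an unbounded Wasserstein error.

### 6.2 A target concentrated near a hyperplane

Write $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R$ and $\langle y\rangle=(1+|y|^2)^{1/2}$.

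**Proposition 6.2.** *Let $\gamma=(2m-1)/5$ and $\delta(y)=\langle y\rangle^{-\gamma}$. The target*
$$p(y,z)\ \propto\ \delta(y)^2\big(1-z^2/\delta(y)^2\big)_+^3$$
*is globally attracting and has finite moments of every positive order below $(m+2)/5$.*

For $m\ge9$ this target has a finite second moment. The pointwise assumption in Theorem 4.1 therefore cannot in general be replaced by that moment condition.

### 6.3 A target with long plateaus

**Proposition 6.3.** *There is a positive, radially nonincreasing target $p(x)=g(|x|)$ with $\mathcal J(g)=\infty$ that is not globally attracting.*

Thus Theorem 4.2 needs some assumption on $g$ beyond monotonicity.

## 7 Conclusion and future work

For smooth targets comparable to a regular radial profile in dimension $m\ge3$, one integral decides whether the exact density-difference flow converges from every bounded reference. Below the threshold, failure is generic. When mass is lost and second moments are finite, the Wasserstein error diverges at an explicit rate.

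These results concern continuous time and exact velocities. They do not cover $f$-divergence flows or the effect of a fitted network. Sections 6.2 and 6.3 suggest that a criterion for arbitrary targets must measure both how much mass the tail intercepts and how much it can conduct. Finding that criterion remains open.

## A Appendix: Proofs

### A.1 Basic identities

The symbol $\iint$ denotes integration over $\mathbb R^m$ and the time interval $[T,T']$ under discussion. We have $p\in H^1$, because $|\nabla p|^2\le2\|\nabla^2p\|_\infty\,p$.

The flux $q\nabla u:=\frac12\nabla q^2-q\nabla p$ is square integrable on finite time intervals and vanishes a.e. on $\{q=0\}$. It defines $\nabla u$ on $\{q>0\}$. We put $\nabla w=\mathbf 1_{u>0}\nabla u$. For $\varepsilon>0$, the function $q^\varepsilon=\max(q,\varepsilon)$ is a Lipschitz function of $q^2$, so it lies in $H^1_{\rm loc}$ for a.e. $t$.

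**Lemma A.1.** *Let $\beta$ be convex, $C^1$ and piecewise $C^2$, with $\beta''$ locally bounded and $\beta(0)=\beta'(0)=0$. For bounded Lipschitz $h\ge0$,*
$$\int h\beta(u_{T'})-\int h\beta(u_T)+2\iint hq\,\beta''(u)|\nabla u|^2=-2\iint q\,\beta'(u)\nabla u\cdot\nabla h.\tag{A.1}$$

**Proof.** First let $h$ have compact support, and test (2.1) with $h\beta'(q^\varepsilon-p)\in L^2H^1$. This is the $q$-derivative of the convex function $h\int_p^q\beta'(\max(s,\varepsilon)-p)\,ds$. Convexity bounds its time increments above and below by the increment of $q$ times the derivative at either endpoint. This gives the chain rule in time, as in Alt and Luckhaus (1983).

In the resulting identity, the dissipation is restricted to $\{q>\varepsilon\}$. There is one additional term, bounded by a constant times $\iint_{q\le\varepsilon}h|q\nabla u||\nabla p|$, and it tends to zero with $\varepsilon$. Monotone and dominated convergence give (A.1). Since $q\nabla u$ and $\beta'(u)$ are in $L^2$, cutoffs remove the support restriction. $\square$

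Taking $\beta(u)=u^2$ and $h=1$ gives $\iint q|\nabla u|^2<\infty$, so $q\nabla u\in L^1$. Consequently
$$\int h(u_{T'}-u_T)=-2\iint q\nabla u\cdot\nabla h\tag{A.2}$$
for bounded Lipschitz $h$. Approximating $w$ by $(w-\varepsilon)_+=(q^\varepsilon-p-\varepsilon)_+$ shows that $w^{3/2}\in H^1$ and $w^2\in W^{1,1}$ for a.e. $t$.

Next take $\beta'(u)=\min(u_+/\varepsilon,1)$ in (A.1) and let $\varepsilon\to0$. Since $q=p+w$ on $\{w>0\}$, for $h\ge0$ we get
$$\int h(w_{T'}-w_T)\le-2\iint q\nabla w\cdot\nabla h=-\iint(\nabla w^2+2p\nabla w)\cdot\nabla h.\tag{A.3}$$

Finally, let $v$ be $u$ or $w$, and take $\beta=v^2/2$ and $h=\zeta^2$. Young's inequality gives the Caccioppoli estimate
$$\iint\zeta^2q|\nabla v|^2\le\frac12\int\zeta^2v_T^2+4\iint q\,v^2|\nabla\zeta|^2.\tag{A.4}$$

We also use Gilbarg and Trudinger (2001, Lemma 7.16). If $\Omega\subset\mathbb R^n$ is bounded and convex, $\psi\in W^{1,1}(\Omega)$, and $\psi_S$ is its mean over a set $S\subset\Omega$ of positive measure, then
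$$|\psi(y)-\psi_S|\le\frac{(\operatorname{diam}\Omega)^n}{n|S|}\int_\Omega\frac{|\nabla\psi(x)|}{|x-y|^{n-1}}\,dx\quad\text{for a.e. }y\in\Omega.\tag{A.5}$$

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Inequality (A.3) with $h=1$ shows that $M$ is nonincreasing. Fix $k>0$, and put $v=(u-k)_+$ and $Y_r=\int v^r$. On $\{v>0\}$ we have $q\ge k$. For $r\ge2$, (A.1) therefore gives
$$Y_r'\le-4k\int|\nabla v^{r/2}|^2.$$
In particular, $v$ stays zero once it is zero, so $\|w_t\|_\infty$ is nonincreasing.

The inequality $\|f\|_2^{2+4/m}\le C\|\nabla f\|_2^2\|f\|_1^{4/m}$ of Nash (1958) now yields
$$Y_r(s+\tau)\le C(k\tau)^{-m/2}\sup_{[s,s+\tau]}Y_{r/2}^2 .$$
Iterate with $r=2^n$ and $\tau=2^{-n}t$ for $n\ge1$, starting from $Y_1\le M(0)$. This gives
$$\|w_t\|_\infty\le k+C(kt)^{-m/2}M(0).$$
Optimizing over $k$ proves (3.1). $\square$

From now on, $\rho(t)=t^{1/(m+2)}$.

**Lemma A.2.** *For every reference and all $t,r>0$,*
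$$\|w_t\|_\infty+\int w_t^2+\int_t^\infty\!\!\int q|\nabla w|^2\le C\rho(t)^{-m},\qquad\int_0^t\Big(\int q|\nabla w|^2\Big)^{1/2}\le C\rho(t),\tag{A.6}$$
$$\int|x|^{-s}w_t\le C\rho(t)^{-s}\qquad(s=m-2,\ m-1),\tag{A.7}$$
$$\int\min(1,|x|/r)\,w_t\le\int\min(1,|x|/r)\,w_0+C\rho(t)/r.\tag{A.8}$$
*If $\ell=\ell(q_0)>0$, there are $L\ge3$ and $r_*,k_*,c_*>0$ such that, for all large $t$,*
$$\int_{B_{L\rho(t)}}w_t\ge\frac\ell2,\qquad|E_t|\ge c_*,\quad\text{where }E_t=\{x\in B_{r_*}:u_t\le-k_*\}.\tag{A.9}$$

**Proof.** The first part of (A.6) follows from (3.1), the bound $M\le1$, and (A.4) with $\zeta=1$. Cauchy–Schwarz on dyadic time intervals gives the second part. For (A.7), split the integral at $|x|=\rho(t)$. For (A.8), use (A.3), (A.6) and $\int q|\nabla w|\le(\int q|\nabla w|^2)^{1/2}$.

Taking $r=L\rho(t)$ in (A.8), with $L$ large, gives the first part of (A.9). For the second, note that $0\le u_-\le p$ and $\int u_-=\int w\ge\ell$. Choose $r_*$ and $k_*$ with $\nu(B_{r_*}^c)\le\ell/4$ and $k_*|B_{r_*}|\le\ell/4$. Then $\|p\|_\infty|E_t|\ge\ell/2$. $\square$

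**Proof of Theorem 3.1.** Put $S(t)=\int|x|^2w_t$. We have $w\le q\le w+p$, and $\mathcal W_2(\mu_t,\nu)$ differs from $(\int|x|^2q_t)^{1/2}$ by at most $(\int|x|^2p)^{1/2}$. It is therefore enough to prove the stated limit for $S(t)$.

Fix $N>\ell$ and $t_0$ with $M(t_0)\le N$. The Barenblatt solution of $\partial_tU=\Delta U^2$ with mass $N$ is
$$U_t(x)=\frac{(b_t^2-|x|^2)_+}{4(m+2)t},\qquad b_t=\left(\frac{2(m+2)^2Nt}{\omega_m}\right)^{1/(m+2)}.$$
Its second moment is
$$S_N(t)=\frac{mN}{m+4}\,b_t^2=2m\int_0^t\!\!\int U^2 .$$

Apply the sharp Gagliardo–Nirenberg inequality of Del Pino and Dolbeault (2002), with their exponent equal to $1/3$, to $w^{3/2}$. It states that
$$\int w|\nabla w|^2\ge K_m\Big(\int w^2\Big)^{2+2/m}\Big(\int w\Big)^{-1-4/m},$$
with equality for each $U_t$. By (A.1), the function $Y=\int w^2$ satisfies
$$Y'=-4\int q|\nabla w|^2\le-4K_mN^{-1-4/m}\,Y^{2+2/m}\qquad\text{after }t_0 .$$
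The function $\int U_t^2$ satisfies the corresponding equation and is infinite at $t=0$. Hence
$$\|w_{t_0+t}\|_2\le\|U_t\|_2.\tag{A.10}$$

For the upper bound, use (A.3) with $h=\min(|x|^2,n^2)$. Here $\Delta h\le2m$ in distributions and $|\nabla h|\le2|x|$. Let $n\to\infty$ and use $p\le q$ on $\{w>0\}$. By (A.6) and (A.10),
$$S(t_0+t)\le S(0)+2m\int_0^{t_0+t}Y+C\Big(\int|x|^2p\Big)^{1/2}\rho(t_0+t)\le S_N(t)+O(\rho(t)).$$

For the lower bound, Cauchy–Schwarz and (A.10) give
$$\int(b_t^2-|x|^2)\,w_{t_0+t}\le4(m+2)t\int U_t\,w_{t_0+t}\le4(m+2)t\int U_t^2=b_t^2N-S_N(t).$$
Thus $S(t_0+t)\ge S_N(t)-b_t^2(N-\ell)$. Divide both bounds by $\rho(t)^2$, let $t\to\infty$, and then let $N\downarrow\ell$. $\square$

### A.3 Proofs for Section 4

**Lemma A.3.** *Let $p\le g(|x|)$ with $g$ nonincreasing. Suppose $\int w_0=M>0$ and $\|w_0\|_\infty\le\lambda$. Put $\lambda_j=2^{-mj}\lambda$ and $\rho_j=(M/\lambda_j)^{1/m}$. For every nondecreasing sequence with $0<R_j\le\rho_j$,*
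$$\ell(q_0)\ge M-\nu(B_{R_0}^c)-CM\sum_{j\ge0}\Big(\frac{R_j}{\rho_j}\Big)^{m-2}\Big(1+\frac{g(R_j)}{\lambda_j}\Big)^2.\tag{A.11}$$

**Proof.** Let $\tau_j=\rho_j^2/\lambda_j$, $T_0=0$, and $T_j=\tau_j$ for $j\ge1$. The interval $[T_j,T_{j+1}]$ has length at most $C\tau_j$, and on it $w\le C\lambda_j$ by Lemma 3.1.

Put $A=g(R_j)+\lambda_j$. Outside $B_{R_j}$, both $q$ and $|u|$ are at most $CA$ during this interval. Apply (A.4) with $v=u$ and a cutoff supported in $B_{4R_j}\setminus B_{R_j}$. Since $A\tau_j\ge R_j^2$,
$$\iint_{2R_j\le|x|\le3R_j}q|\nabla u|^2\le C\big(A^2R_j^m+A^3R_j^{m-2}\tau_j\big)\le CA^3R_j^{m-2}\tau_j.$$

Let $\chi_j=\min\{1,(|x|/R_j-2)_+\}$. Then $\iint q|\nabla\chi_j|^2\le CAR_j^{m-2}\tau_j$. By (A.2) and Cauchy–Schwarz,
$$\Big|\int\chi_j(u_{T_{j+1}}-u_{T_j})\Big|\le CA^2R_j^{m-2}\tau_j=CM\Big(\frac{R_j}{\rho_j}\Big)^{m-2}\Big(\frac A{\lambda_j}\Big)^2.$$

Since $\chi_j\ge\chi_{j+1}$, changing the cutoff costs
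$$\int(\chi_j-\chi_{j+1})u_{T_{j+1}}\le C\lambda_{j+1}R_{j+1}^m\le CM(R_{j+1}/\rho_{j+1})^{m-2}.$$
Initially, $\int\chi_0u_0\ge M-C\lambda R_0^m-\nu(B_{R_0}^c)$. Sum these estimates and use $M(T_j)\ge\int\chi_ju_{T_j}$. $\square$

**Proof of Theorem 4.1.** (i) Write $J=J_g(\lambda)$ and $G=\min(g,\lambda)$. We may assume $M>0$ and $J\le\varepsilon M^\theta$ for a small $\varepsilon=\varepsilon(m)$. Otherwise (4.1) is trivial once $C\ge1/\varepsilon$.

Monotonicity gives $(r^mG(r))^\theta\le(m-2)J$ for every $r$. Hence
$$\int G(|x|)\,dx\le CJ^{1/\theta}\le CM^{2/m}J<1 .$$
Since $\int g(|x|)\,dx\ge1$, it follows that $\lambda<g(0)$. The radii $R_j=\min\{r:g(r)\le\lambda_j\}$ are therefore positive, finite and nondecreasing. They satisfy
$$\sum_j\Big(\frac{R_j}{\rho_j}\Big)^{m-2}=\frac{m-2}{M^\theta}\int_0^\infty\sum_{j:\lambda_j<g(r)}\lambda_j^\theta\;r^{m-3}\,dr\le\frac{CJ}{M^\theta}\le1 .$$
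In particular $R_j\le\rho_j$. Also $\nu(B_{R_0}^c)\le\int G(|x|)\,dx$. Now (A.11) gives (4.1).

(ii) Fix $\delta\in(0,1]$, and let $f_n$ be references with $\|f_n\|_\infty\to0$. Then $\int(\delta f_n-p)_+\to\delta$, so (4.1) gives $\ell(\delta f_n)\to\delta$. The case $\delta=1$ is the last assertion. For any reference $q_0$ and large $n$, comparison gives
$$\ell\big((1-\delta)q_0+\delta f_n\big)\ge\ell(\delta f_n)>0 .$$
This proves density. Openness follows from the continuity of $\ell$. $\square$

For the converse we need to control dissipation at negative levels that vary with time. For $k>0$, set
$$\psi_k=\min\{1,(-u-k)_+/k\}.$$
On any bounded open set where $p\ge4k$, replacing $q$ by $\max(q,k)$ leaves $\psi_k$ unchanged. There $\psi_k\in H^1$ for a.e. $t$, and
$$q\ge p/2\quad\text{a.e. where }\nabla\psi_k\ne0.\tag{A.12}$$

**Lemma A.4.** *Let $T_1\le T_1'\le T_2\le T_2'\le\cdots$ and $k_1\ge k_2\ge\cdots>0$. Then*
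$$\sum_i2k_i\int_{T_i}^{T_i'}\!\!\int q|\nabla\psi_{k_i}|^2\le1 .$$

**Proof.** Let $\beta_k(u)=\int_1^2(-u-sk)_+\,ds$, so that $\beta_k'(u)=-\psi_k$. Define
$$F(k,t)=\int\big[\beta_k(-p)-\beta_k(u_t)\big]=\int\!\!\int_{-p(x)}^{u_t(x)}\min\{1,(-s-k)_+/k\}\,ds\,dx.$$
The second expression shows that $0\le F\le\int p=1$ and that $F$ is nonincreasing in $k$. By (A.1), the $i$th term of the sum equals $F(k_i,T_i')-F(k_i,T_i)$, and $F$ is nondecreasing in $t$. Thus $F(k_i,T_i')\le F(k_{i+1},T_{i+1})$, and the sum is bounded by a telescoping one. $\square$

**Proof of Theorem 4.2.** Suppose that a reference has $\ell>0$. We show that $\mathcal J(g)<\infty$. Constants may now depend on $p,g,c_0,q_0$. They do not depend on the parameters $K>1$ and $\varepsilon,\eta\in(0,1)$ chosen below, or on the index $i$.

Call $i$ *good* if $g(4^{i+1})\ge4^{-m-1}g(4^i)$. For a large good $i$, put
$$R=4^i,\qquad\lambda=g(R)/\varepsilon,\qquad\rho=\lambda^{-1/m},\qquad T=\rho^{m+2},$$
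$$a=(R/\rho)^{m-2}=T\lambda^2R^{m-2}=\big(R^mg(R)/\varepsilon\big)^\theta .$$
By (4.2), the monotone function $g(|x|)$ is integrable, so $R^mg(R)\to0$. Hence $R\le\rho$ for large $i$. We work on the time interval $[T,KT]$, where $w\le C\lambda$.

*Step 1: a harmonic test function.* Fix a smooth nonincreasing $\Phi$ that is constant on $[0,2]$ and equals $r^{2-m}$ for $r\ge3$. Put $\varphi(x)=\Phi(|x|/R)$ and $h=\Phi(0)-\varphi\ge0$.

By (A.9), $\int\varphi\,w_T\ge4c_1a$, where $c_1=\ell L^{2-m}/8$. By (A.7),
$$\int\varphi\,w_{KT}\le CK^{-(m-2)/(m+2)}a.$$
Fix $K$ so that this is at most $c_1a$. Since $\Delta h\le CR^{-2}\mathbf 1_{B_{3R}}$, inequality (A.3) gives
$$3c_1a\le\Phi(0)\big[M(T)-M(KT)\big]+CR^{-2}\iint_{B_{3R}}w^2+2\iint p|\nabla w||\nabla h|.\tag{A.13}$$

*Step 2: the last term of (A.13).* Let
$$\zeta=(R/|x|)^{(m-1)/2}\min\{1,(|x|/R-1)_+\}.$$
On its support, $q\le C\lambda$ and $|\nabla\zeta|^2\le CR^{m-1}|x|^{-m-1}$. By (A.4) and (A.7),
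$$\iint\zeta^2q|\nabla w|^2\le C\lambda(R/\rho)^{m-1}+CKT\lambda^3R^{m-2}\le CK\lambda a.$$

The gradient of $h$ is supported in $\{|x|\ge2R\}$ and is bounded by $CR^{m-2}|x|^{1-m}$. On that set, the monotonicity of $r^{m-1}g(r)$ gives $p\le\varepsilon\lambda\zeta^2$. Therefore
$$\iint_{|x|\ge2R}p\,\zeta^{-2}|\nabla h|^2\le CKT\varepsilon\lambda R^{m-2}=CK\varepsilon a/\lambda .$$
Since $p\le q$ on $\{w>0\}$, Cauchy–Schwarz bounds the last term of (A.13) by $CK\sqrt\varepsilon\,a$. Fix $\varepsilon$ so that this is at most $c_1a$.

*Step 3: the excess inside the ball.* Put $k=c_0g(4R)/4$. Then $p\ge4k$ on $B_{4R}$, and $k\ge c\varepsilon\lambda$ because $i$ is good. Let $\alpha_t$ be the mean of $1-\psi_k$ over $B_{4R}$.

For large $i$ we have $E_t\subset B_{4R}$ and $\psi_k=1$ on $E_t$. Apply (A.5) with $S=\Omega=B_{4R}$, and average over $y\in E_t$. Using (A.9) and then Cauchy–Schwarz, we obtain
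$$\alpha_t\le C\int_{B_{4R}}\frac{|\nabla\psi_k|}{(1+|x|)^{m-1}},\qquad\alpha_t^2\le CR\int_{B_{4R}}\frac{|\nabla\psi_k|^2}{(1+|x|)^{m-1}}.$$
The two monotonicity assumptions on $g$ and (4.2) give $p(x)\ge ckR^{m-1}(1+|x|)^{1-m}$ on $B_{4R}$. By (A.12),
$$\int_T^{KT}\alpha_t^2\,dt\le\frac{CD}{k^2R^{m-2}}\le\frac{CTD}{\varepsilon^2a},\qquad\text{where }D=2k\iint q|\nabla\psi_k|^2 .$$

The function $\psi_k$ vanishes on $\{w>0\}$, so this set fills at most a fraction $\alpha_t$ of $B_{4R}$. Since $\alpha_t\le\eta+\alpha_t^2/\eta$, the middle term of (A.13) is at most
$$\frac{Ca}{T}\int_T^{KT}\alpha_t\,dt\le CK\eta\,a+\frac{CD}{\eta\varepsilon^2}.$$
Fix $\eta$ with $CK\eta\le c_1$.

*Step 4: summation.* Restoring the index, we have shown for all large good $i$ that
$$a_i\le C'\big[M(T_i)-M(KT_i)+D_i\big],$$
with $C'$ independent of $i$. For large $i$ we have $g(4^{i+1})\le4^{1-m}g(4^i)$, and so $T_{i+1}\ge4T_i$. The intervals $[T_i,KT_i]$ therefore split into finitely many disjoint families. The levels $k_i$ decrease. Lemma A.4 and the monotonicity of $M$ give $\sum_{i\text{ good}}a_i<\infty$.

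Let $b_i=(4^{im}g(4^i))^\theta$, so that $\sum_{i\text{ good}}b_i<\infty$. We always have $b_{i+1}\le4^{m\theta}b_i$, and $b_{i+1}\le4^{-\theta}b_i$ when $i$ is not good. Hence
$$\sum_{i\le n+1}b_i\le b_0+4^{m\theta}\sum_{i\text{ good}}b_i+4^{-\theta}\sum_{i\le n}b_i .$$
It follows that $\sum_ib_i<\infty$. Since $\mathcal J(g)\le C\sum_ib_i$, this contradicts the hypothesis. $\square$

Corollary 4.1 follows from Theorems 4.1 and 4.2.

### A.4 Proofs for Section 6

In this subsection, constants may depend on the target and the reference.

**Proof of Proposition 6.1.** Write $p(x)=g(|x|)$. Gaussian tail bounds give $\delta\in(0,1]$ and $c>0$ such that, for large $R$,
$$N:=\mu_0(|x|>R+\delta)\ge e^{cR}g(R).$$
One may take $\delta=\min(1,|a|/2)$ if $a\ne0$, and $\delta=1$ otherwise. By comparison, it suffices to show that the solution $q$ with initial datum $q_0\mathbf 1_{|x|>R+\delta}$ loses mass.

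The function $h=(1-(R/|x|)^{m-2})_+$ is subharmonic, so $-\int\nabla q^2\cdot\nabla h\ge0$. Also $|\nabla p||\nabla h|\le Cg(R)$, and $h\ge\delta/(2R)$ on the initial support. At time $t_0=R^{2m+4}/N$, identity (A.2) gives, for large $R$,
$$M(t_0)\ge\int h\,u_{t_0}\ge\frac{\delta N}{2R}-\nu(B_R^c)-CR^{2m+4}g(R)\ge\frac{\delta N}{4R}.$$

By (3.1), $\|w_{t_0}\|_\infty\le\lambda:=CNR^{-2m}$. For large $R$ we have $\lambda\ge g(R)$. Splitting the integral at $r=R$ then gives
$$J_g(\lambda)\le C\lambda^\theta R^{m-2}\le C(NR^{-m})^\theta=o\big(M(t_0)^\theta\big)\qquad(R\to\infty).$$
Theorem 4.1(i), applied from time $t_0$, shows that mass is lost. Theorem 3.1 gives (2.2). $\square$

**Proof of Proposition 6.2.** Direct differentiation shows that $p$ is $C^2$ with bounded derivatives. Its $y$-marginal is proportional to $\langle y\rangle^{-3\gamma}$. So the moment of order $s\ge0$ is finite when $s<3\gamma-m+1=(m+2)/5$.

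Suppose that a reference has $\ell>0$. Let $K>1$ and $A\ge2L$ be parameters to be chosen. For large $n$, put $T=K^n$, $\rho=\rho(T)$ and $R=A\rho$, and work on the interval $[T/K,T]$.

*Step 1: the excess vanishes on most of the sheet.* Since $E_t\subset\{p\ge k_*\}$, there is a fixed $\sigma<1$ such that, for large $n$, $E_t$ lies in
$$\Sigma=\{|y|<R,\ |z|<\sigma\delta(y)\}.$$
On $\Sigma$ we have $p\ge c\delta(y)^2\ge4k$, where $k=c'R^{-2\gamma}$ and $c'$ is a small fixed constant.

Define $\tilde\psi(y,s)=\psi_k(y,s\delta(y))$ for $|y|<R$ and $|s|<\sigma$. Let $\bar\psi(y)$ be its mean in $s$, and let $\alpha_t$ be the mean of $1-\bar\psi$ over $\{|y|<R\}$. This change of variables has bounded derivative and Jacobian $\delta(y)$. By (A.12),
$$\int\delta^3|\nabla\tilde\psi|^2\,dy\,ds\le C\int q|\nabla\psi_k|^2 .$$

For large $n$, $\tilde\psi=1$ on a subset of the fixed cylinder $\{|y|<r_*,\ |s|<\sigma\}$ of measure at least $c_*$. Apply (A.5) on this cylinder, with that subset as $S$. Then apply it to $\bar\psi$ on $\{|y|<R\}\subset\mathbb R^{m-1}$, and average over $\{|y|<r_*\}$. Together these give
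$$\alpha_t\le C\int|\nabla\tilde\psi|\,\langle y\rangle^{2-m}\,dy\,ds,\qquad\text{and hence}\qquad\alpha_t^2\le CR^{3-m+3\gamma}\int q|\nabla\psi_k|^2 .$$
Since $3-m+5\gamma=m+2$,
$$\frac1T\int_{T/K}^T\alpha_t^2\,dt\le CA^{m+2}\,k\iint q|\nabla\psi_k|^2\longrightarrow0\qquad(n\to\infty),\tag{A.14}$$
by Lemma A.4.

*Step 2: the traces at $z=\pm1$ are small.* The set $\{\bar\psi=0\}$ fills at most a fraction $\alpha_t$ of $\{|y|<R\}$. For almost every other $y$, the function $w(y,\cdot)$ vanishes somewhere in $(-1,1)$. For those $y$,
$$w(y,\pm1)^3\le2\int_{-1}^1|\partial_zw^{3/2}|^2\,dz .$$
Hölder's inequality, (A.6) and (A.14) now give
$$I_n:=\frac1\rho\int_{T/K}^T\!\int_{|y|<R}\big[w(y,1)^2+w(y,-1)^2\big]\le C_{K,A}\Big(\frac1T\int_{T/K}^T\alpha_t\,dt+\rho^{-2/3}\Big)\longrightarrow0 .$$

*Step 3: contradiction.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Put
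$$h=\min\{1,(|z|-1)_+/\rho\}\,\chi(|y|/R).$$
Then $p\nabla h=0$ and $h\le\min(1,|x|/\rho)$. The distribution $\Delta h$ is at most $CR^{-2}$ plus $\rho^{-1}$ times surface measure on $\{|y|<R,\ |z|=1\}$. By (A.3), (A.6) and (A.8),
$$\int h\,w_T\le\int h\,w_{T/K}+I_n+CR^{-2}\rho^2\le CK^{-1/(m+2)}+CA^{-2}+o(1).$$

On the other hand, $w_T$ has mass at least $\ell/2$ in $B_{L\rho}$ and is bounded by $C\rho^{-m}$. For a small fixed $\eta>0$, at least $\ell/4$ of this mass lies in $\{|z|\ge\eta\rho\}$. Thus $\int h\,w_T\ge\ell\eta/8$ for large $n$, with $\eta$ independent of $K$ and $A$. Taking $K$ and $A$ large gives a contradiction. $\square$

**Proof of Proposition 6.3.** Let $r_n=2^{n^2}$ and $g_n=c\,n^{-1/\theta}r_n^{-m}$. Set $g=g_1$ on $[0,r_1]$ and $g=g_n$ on $[2r_{n-1},r_n]$ for $n\ge2$. Fill the gaps with rescaled copies of one smooth monotone transition.

Since $\sum n^{-1/\theta}<\infty$, we can choose $c$ so that $p=g(|x|)$ is a target. The interval $[r_n/2,r_n]$ contributes a constant multiple of $1/n$ to $\mathcal J(g)$, so $\mathcal J(g)=\infty$.

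Take $q_0$ uniform on a large ball, and let $\lambda=\|q_0\|_\infty$. In Lemma A.3 we then have $M\to1$ and $\rho_0\to\infty$ as the ball grows. Choose
$$R_j=2r_{n-1}\qquad\text{when}\quad(n-1)^2r_{n-1}\le\rho_j<n^2r_n .$$
These radii are nondecreasing and at most $\rho_j$. For the indices $j$ belonging to a given $n$, we have $g(R_j)/\lambda_j\le C(\rho_j/r_n)^m$. Their total contribution to the sum in (A.11) is at most
$$Cn^{-2(m-2)}+Cn^{2(m+2)}(r_{n-1}/r_n)^{m-2},$$
with $C$ independent of the ball. This is summable in $n$, and only large $n$ occur as the ball grows. Since also $\nu(B_{R_0}^c)\to0$, (A.11) gives $\ell(q_0)\to1$. $\square$
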